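# Minimax estimation for non-randomly distributed data under random worker failures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Non-randomly distributed data; Packet loss; Minimax lower bound; Local asymptotic normality

## Abstract

This paper determines how much accuracy is lost when data are stored non-randomly and some workers never reach the Master. Each of $K$ workers holds $n$ records, the local laws average to a smooth parametric model of fixed dimension, and each worker fails independently with probability $\varepsilon\le 1/2$. Under a tail condition, which for bounded scores reads $\varepsilon K\to\infty$, we find the exact local asymptotic minimax bound over all allocations. The covariance of the global estimator is multiplied by $\max(1,n\varepsilon)/(1-\varepsilon)$. Two rounds of summary statistics attain this bound when the covariate law is known, and the survivors' raw data cannot improve it. When $\varepsilon$ is below a constant and $\varepsilon K$ is above a constant, we also find the minimax rates, at a fixed confidence level, for logistic, Gaussian and Poisson regression with bounded covariates. The three rates differ. They rest on a finite-sample testing theorem for any two laws with a common covariate distribution.

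## 1. Introduction

Hospitals, bank branches and regional offices serve different populations, so the records at one site are rarely a random subsample of the whole. Sites also go offline, and messages get lost. An analyst must then work with the sites that answer.

For randomly distributed data, averaging (Zhang et al., 2012), one-step updating (Huang and Huo, 2019) and surrogate likelihoods (Jordan et al., 2019) recover the accuracy of the global estimator with little communication. Failures do little harm in that setting. Huang and Huo (2019) let each worker fail independently with probability $\varepsilon$, and the effect is to reduce the sample size from $N$ to $(1-\varepsilon)N$.

For non-randomly distributed data, Wang et al. (2021) obtain efficiency from a pilot sample of raw records. Liu et al. (2026) replace this sample by a synthetic one, using known local covariate densities. Their theorems give the limiting distribution of the global estimator after two rounds of summary statistics. They assume that every message arrives, and they name packet loss as an open issue. We ask how much of their guarantee any method can retain under failures.

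Two other lines of work are close to this question. In survey sampling, the survivors would form a cluster sample, whose variance is classical (Horvitz and Thompson, 1952; Kish, 1965). Bickel and Lehmann (1981) prove minimaxity of the sample mean over finite populations of bounded variance. Such lower bounds do not apply here, because our local laws must average *exactly* to a member of a parametric model. This can impose infinitely many constraints, which the Master might use to infer what is missing. In the missing-data literature, Ma et al. (2024) allow individual records to be missing not at random, and show that the tails still identify a Gaussian mean at a logarithmic rate. Our failures are independent of the data, and only their grouping is unfavourable.

Our contributions are as follows. Throughout, workers have equal sample sizes $n=N/K$, the global model is correctly specified, and the covariate laws are known.

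1. For smooth models and $\varepsilon\le1/2$, the minimax inflation of the covariance is exactly $\max(1,n\varepsilon)/(1-\varepsilon)$, provided the scores in the sample are small compared with $\sqrt{\varepsilon K}$ (Theorems 1 and 2). Once $n\varepsilon>1$, further records per worker bring no first-order gain in the worst case.
2. For any two laws with a common covariate distribution, we determine up to constants when they can be told apart, provided $\varepsilon K$ exceeds a constant (Theorem 3).
3. For logistic, Gaussian and Poisson regression with bounded covariates, we find the minimax rate at confidence level $3/4$, for small $\varepsilon$ and large $\varepsilon K$ (Theorem 4). In the last two models the cluster-sampling rate can be beaten. In the first, a constant packet loss rate raises the number of rounds needed for root-$N$ accuracy to the order of $\log\min(n,K)$ (Corollary 1).

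The main tool is a construction that realizes a prescribed small change of the global law exactly. It changes only how many workers carry each of a fixed list of local laws, and the failures conceal these changes.

Section 2 sets up the problem and gives two estimators. Section 3 states the results and Section 4 discusses their scope. All proofs are in the appendices.

## 2. The proposed estimation

### 2.1. Problem setup

Let $Z=(X,Y)\in\mathbb R^p\times\mathbb R$. Under $P_\theta$, the covariate $X$ has a fixed law $Q$, and $Y$ has conditional density $p(y|x;\theta)$ with respect to a $\sigma$-finite measure $dy$. Here $\theta\in\Theta\subset\mathbb R^d$. Write $Pf=\int f\,dP$ and $P(f;A)=\int_Af\,dP$, and put
$$s_\theta=\nabla_\theta\log p(y|x;\theta),\qquad I(\theta)=P_\theta s_\theta s_\theta^\top,\qquad \Sigma_\theta=I(\theta)^{-1}.$$
The global maximum likelihood estimator from $N$ independent draws of $P_\theta$ has asymptotic covariance $\Sigma_\theta/N$.

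An *allocation* of a law $P$ is a list $\nu=(\nu_1,\dots,\nu_K)$ of probability laws with
$$\frac1K\sum_{k=1}^K\nu_k=P. \tag{1}$$
This is the mixture representation (2) of Liu et al. (2026), with equal weights and with worker-specific covariates integrated out. The allocation is an unknown nuisance parameter, and $\sup_\nu$ ranges over all allocations of the law in question. Random storage is the case $\nu_k=P$ for all $k$.

Worker $k$ holds records $Z_{k1},\dots,Z_{kn}$ with law $\nu_k$, and all $N=nK$ records are independent. It survives if $a_k=1$, where $a_1,\dots,a_K$ are independent Bernoulli$(1-\varepsilon)$ variables, independent of the data. We assume $\varepsilon\le1/2$.

An *estimator* or *test* is any randomized function of

- the indicators $a_k$ and all raw records of the survivors, labelled by worker;
- the numbers $n,K,\varepsilon$ and the covariate marginals of all $K$ local laws.

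Our lower bounds therefore hold whatever the communication budget or privacy requirement. Define
$$v=\frac{\max(1,n\varepsilon)}{(1-\varepsilon)N},\qquad \mathbb P_af=\frac1{(1-\varepsilon)N}\sum_{k=1}^Ka_k\sum_{i=1}^nf(Z_{ki}). \tag{2}$$
The average of $f$ over the surviving records is $\bar f=\mathbb P_af/\mathbb P_a1$.

### 2.2. The SOS algorithm

The survivors' one-step (SOS) estimator is the classical one-step update of a moment estimator (Van der Vaart, 2000, Section 5.7). Lemma 2 provides a bounded vector-valued function $g$ and a constant $c_g>0$, depending only on the model, such that
$$\|P_\theta g-P_{\theta'}g\|\ge c_g\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{3}$$

**Algorithm 1 (SOS).**

- *Round 1.* Each survivor sends its local mean of $g$. The Master computes and broadcasts $\tilde\theta\in\arg\min_{\theta\in\Theta}\|\bar g-P_\theta g\|$.
- *Round 2.* Each survivor sends its local mean of $s_{\tilde\theta}$. The Master returns $\hat\theta_{SOS}=\tilde\theta+I(\tilde\theta)^{-1}\bar s_{\tilde\theta}$.

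If nobody survives, both estimates are set to a fixed point of $\Theta$.

### 2.3. The TM algorithm

Under every allocation, failures remove on average a fraction $\varepsilon$ of a sum of nonnegative terms. A nonnegative statistic whose mean changes quickly with $\theta$ is therefore little affected. The tilted moment (TM) estimator uses this fact, in the spirit of the use of tails by Ma et al. (2024). For an integer $\tau\ge1$, let
$$\phi_\tau(y)=\begin{cases}\exp(\tau y-\tau^2/2)&\text{if }Y|X\sim\mathcal N(X^\top\theta,1),\\ y(y-1)\cdots(y-\tau+1)&\text{if }Y|X\sim\text{Poisson}(e^{X^\top\theta}).\end{cases}$$
In both cases $\phi_\tau(Y)\ge0$ and $\mathbb E[\phi_\tau(Y)|X]=e^{\tau X^\top\theta}$.

Choose linearly independent points $x_1,\dots,x_d$ in the support of $Q$. Let $\sigma_0$ be the smallest singular value of the matrix with these rows, and let $B_j$ be the ball of radius $\sigma_0/(2\sqrt d)$ about $x_j$. Put
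$$f_j(x,y)=1_{B_j}(x)\phi_\tau(y),\qquad \zeta_j(\theta)=\frac1\tau\log\int_{B_j}e^{\tau x^\top\theta}\,dQ(x).$$

**Algorithm 2 (TM).**

1. Each survivor sends its local sums of $f_1,\dots,f_d$.
2. The Master forms $T_j=N^{-1}\sum_ka_k\sum_if_j(Z_{ki})$ and returns a minimizer $\hat\theta_{TM}$ of $\sum_j\{\tau^{-1}\log T_j-\zeta_j(\theta)\}^2$ over $\Theta$. If some $T_j=0$, it returns a fixed point of $\Theta$.

## 3. Theoretical results

Limits are taken along sequences $(n,K,\varepsilon)$ with $K\to\infty$ and the model fixed. The local size $n$ may be bounded or unbounded. Constants $c,C$ depend only on the model, including $Q$ and $\Theta$.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. The map $\theta\mapsto P_\theta$ is injective, and $I(\theta)$ is nonsingular on $\Theta$.

**Assumption 2.** On a neighbourhood of $\Theta$, the density is positive and three times continuously differentiable in $\theta$. The first three derivatives of $\log p$ are bounded in norm by a function $M(z)$ with $\iint(1+M)^4\sup_\theta p(y|x;\theta)\,dy\,dQ(x)<\infty$.

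**Assumption 3.** For every $\alpha>0$, $\;N\sup_{\theta\in\Theta}P_\theta(M>\alpha\sqrt{\varepsilon K})\to0$.

Assumption 3 implies $\varepsilon K\to\infty$, and is equivalent to it when $M$ is bounded. It is used only in Theorem 2. A *loss* is a bounded, uniformly continuous function $\psi:\mathbb R^d\to[0,\infty)$ whose sublevel sets are convex and symmetric.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For all $n$, $K$, $0\le\varepsilon\le1/2$ and $u>0$,*
$$\sup_{\theta,\nu}\mathbb P(\|\tilde\theta-\theta\|>u\sqrt v)\le C/u^2.$$

*(b) If $\varepsilon K\to\infty$, then for every loss $\psi$,*
$$\limsup\ \sup_{\theta,\nu}\Big\{\mathbb E\psi\big(v^{-1/2}(\hat\theta_{SOS}-\theta)\big)-\mathbb E\psi\big(\mathcal N(0,\Sigma_\theta)\big)\Big\}\le0.$$

The next theorem shows that no estimator improves on this, even in the constant.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\theta_0$ be an interior point of $\Theta$. For every loss $\psi$,*
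$$\lim_{u\to\infty}\liminf\ \inf_{\hat\theta}\ \sup_{\|\theta-\theta_0\|\le u\sqrt v}\ \sup_\nu\ \mathbb E\psi\big(v^{-1/2}(\hat\theta-\theta)\big)\ \ge\ \mathbb E\psi\big(\mathcal N(0,\Sigma_{\theta_0})\big).$$

Thus the optimal covariance is $v\Sigma_\theta$. For $n\varepsilon\le1$, random storage is least favourable. For $n\varepsilon>1$, the $N$ records are worth exactly $(1-\varepsilon)K/\varepsilon$ independent observations. For example, with $N=2\times10^4$ and $K=200$, as in a simulation of Liu et al. (2026), and $\varepsilon=0.1$, the factor $Nv$ equals $11.1$. Under random storage it is $1.11$.

The loss comes from storage that depends on the response. If storage depends only on the covariates, then $\nu_ks_\theta=0$ for all $k$, and the term of order $\varepsilon/K$ in Lemma 1 vanishes for the score.

We now drop all smoothness and tail conditions. Let $P_-$ and $P_+$ be any two laws with the same covariate marginal. Write $\bar P=(P_-+P_+)/2$ and $P_\pm=(1\pm\Delta)\bar P$. For $b>0$, define
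$$\mathcal I(b)=\min\Big(N,\frac K\varepsilon\Big)\,\bar P(\Delta^2;|\Delta|\le b)+N\,\bar P(\Delta^2;|\Delta|>b).$$
Let $\mathcal E$ be the infimum over tests of the sum of the two error probabilities, each maximized over allocations.

**Theorem 3.** *For all $n$, $K$, $0<\varepsilon\le1/2$ and $b>0$,*
$$1-12\Big\{\mathcal I(b)+\frac b\varepsilon+\frac1{\varepsilon K}\Big\}^{1/2}\ \le\ \mathcal E\ \le\ \frac{36}{\mathcal I(b)}+\frac{4\varepsilon}b.$$

Suppose $\varepsilon K$ is large. Then testing is impossible if $\mathcal I(b)$ is small at a small multiple $b$ of $\varepsilon$, and possible if $\mathcal I(b)$ is large at a large multiple. Records whose likelihood ratio differs from one by much more than $\varepsilon$ keep their full value. The others count as if the sample size were at most $K/\varepsilon$. Splitting the likelihood ratio at a threshold is familiar from robust testing (Huber, 1965), although here the extreme values are the reliable ones.

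Next consider logistic regression and the two models of Section 2.3. Suppose that $Q$ has bounded support, $\mathbb EXX^\top$ is nonsingular, and $\Theta$ is compact and convex with nonempty interior. Assumptions 1 and 2 then hold with $M=C(1+|y|)$. Define the minimax radius
$$\mathcal R=\inf\Big\{u:\ \text{some estimator has }\sup_{\theta,\nu}\mathbb P(\|\hat\theta-\theta\|>u)\le\tfrac14\Big\}.$$
With $\Lambda=e^e+N\varepsilon^2$, let
$$t=\begin{cases}1&\text{(logistic)},\\ \sqrt{\log\Lambda}&\text{(Gaussian)},\\ \log\Lambda/\log\log\Lambda&\text{(Poisson)}.\end{cases}$$

**Theorem 4.** *In these three models, for all $n,K,\varepsilon$ with $\varepsilon\le1/(16d)$ and $\varepsilon K\ge2000$,*
$$c\rho\le\mathcal R\le C\rho,\qquad\text{where}\quad\rho=\frac1{\sqrt N}+\min\Big\{\sqrt{\frac\varepsilon K},\ \frac\varepsilon t\Big\}.$$
*The upper bound is attained in one round, either by $\tilde\theta$ or by $\hat\theta_{TM}$ with $\tau=\max(1,\lfloor t/2\rfloor)$.*

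Fix $K$ and $\varepsilon$ in this range and let $n\to\infty$. The logistic radius stays bounded away from zero. The Gaussian radius is of order $(\log n)^{-1/2}$, and the Poisson radius is of order $\log\log n/\log n$.

Theorem 4 also shows that Assumption 3 has the right order. Fix $\varepsilon\le1/(16d)$ in the Gaussian or Poisson model. If $K/t^2\to\infty$, Assumption 3 holds. If $K\to\infty$ and $K/t^2\to0$, then $\mathcal R=o(\sqrt v)$, so the conclusion of Theorem 2 fails.

In the lower bounds of Theorems 3 and 4, each worker has only two candidate laws. These bounds therefore persist if the Master is given, for every worker, a one-parameter mixture family containing its law.

Finally, we consider resending lost messages.

**Corollary 1.** *In the logistic model of Theorem 4, suppose that workers communicate only with the Master, and that each upload is lost independently with a fixed probability $\pi\in(0,1)$. Consider protocols whose error is $O(N^{-1/2})$ with probability at least $3/4$, uniformly in $\theta$ and $\nu$. Whatever their message lengths, they need at least*
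$$\frac{\log\min(n,K)}{\log(1/\pi)}-O(1)$$
*rounds. Moreover, $\lceil\log\{10\min(n,K)\}/\log(1/\pi)\rceil$ rounds suffice.*

## 4. Conclusion

Non-random storage and random failures are each inexpensive alone. Together, under Assumptions 1–3, they multiply the optimal covariance by $\max(1,n\varepsilon)/(1-\varepsilon)$. No pilot sample, synthetic or raw, can remove this factor. With fewer workers and an unbounded response, the tails can give a logarithmic gain, whose order we have found for Gaussian and Poisson regression.

These are worst-case results, and a known storage rule may permit better estimation. We have not treated unequal local sample sizes, growing dimension, misspecified models or formal privacy guarantees. The numerical constants in Theorems 3 and 4 are not optimized. The exact minimax constant when $\varepsilon K$ is of order $t^2$ remains open.

## Appendix A. Proof of main results

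Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance is at most $H$. The quantity $H^2$ is subadditive over products, and is at most both the $\chi^2$ divergence and $\int(dP-dP')^2/(dP+dP')$. The total mass of a measure $R$ is written $|R|$.

**Lemma 1.** *For every allocation of $P$ and every vector-valued $f\in L^2(P)$, we have $\mathbb E\,\mathbb P_af=Pf$ and*
$$\operatorname{Cov}(\mathbb P_af)=\frac{K^{-1}\sum_k\operatorname{Cov}_{\nu_k}(f)}{(1-\varepsilon)N}+\frac{\varepsilon\,K^{-1}\sum_k(\nu_kf)(\nu_kf)^\top}{(1-\varepsilon)K}\ \preceq\ v\,Pff^\top.$$

**Lemma 2.** *Under Assumptions 1 and 2, some finite vector $g$ of indicator functions satisfies (3).*

The lower bounds use random allocations of the following form. A *design* divides a set of workers into fixed groups. Each group has a finite list of labelled laws, called *types*, with a common covariate marginal. A *state* specifies the number $K_\mu$ of workers of each type $\mu$. Within each group, the types are assigned in uniformly random order, independently across groups.

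**Lemma 3.** *In a design, the workers' covariate marginals do not depend on the state. The numbers of survivors of the various types are independent $\mathrm{Bin}(K_\mu,1-\varepsilon)$ variables. The observation from these workers can be generated from these counts by a randomization that does not depend on the state.*

**Lemma 4 (switching).** *Let $R$ be a measure with $16/K\le|R|\le1$. Let $D=eR$ be a signed measure with zero covariate marginal and $|e|\le\beta\le1/16$. There is a design with two states, off and on, with the following properties. If $G^0$ and $G^1$ are $K^{-1}$ times the sums of its workers' laws in the two states, then*
$$G^0\le R/2,\qquad G^1\le R/2,\qquad G^1-G^0=D.$$
*The laws of the survivor counts in the two states satisfy*
$$H^2\le\frac{16}\varepsilon\Big(2\beta+K\int e^2dR+\frac2{K|R|}\Big).$$

### A.1. Proof of Theorem 1

(a) By (3) and the definition of $\tilde\theta$,
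$$\|\tilde\theta-\theta\|\le\frac2{c_g}\|\bar g-P_\theta g\|=\frac{2\|\mathbb P_a(g-P_\theta g)\|}{c_g\,\mathbb P_a1}.$$
By Lemma 1, the numerator has second moment at most $Cv$, and $\mathbb P(\mathbb P_a1<1/2)\le4v$. The probability in (a) is thus at most $C/u^2+4v$. It is zero unless $u\sqrt v\le\operatorname{diam}\Theta$, which proves (a).

(b) Take any sequence of parameters and allocations. Note that $v\le2/K\to0$. By Lemma 1, $\mathbb P_a1=1+O_P(\sqrt v)$ and $\bar M=O_P(1)$, and the survivors' mean of $\nabla s_\theta$ is $-I(\theta)+O_P(\sqrt v)$. Taylor's formula and (a) give
$$\bar s_{\tilde\theta}=\bar s_\theta-I(\theta)(\tilde\theta-\theta)+O_P(v).$$
Since $I(\cdot)^{-1}$ is uniformly continuous,
$$\hat\theta_{SOS}-\theta=I(\theta)^{-1}\mathbb P_as_\theta+o_P(\sqrt v).$$

Because $\sum_k\nu_ks_\theta=0$, the variable $\mathbb P_as_\theta$ is the sum of the independent centred terms
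$$\xi_k=\frac1{(1-\varepsilon)K}\Big[\frac{a_k}n\sum_i\{s_\theta(Z_{ki})-\nu_ks_\theta\}+(a_k-1+\varepsilon)\nu_ks_\theta\Big].$$
We have $\mathbb E\|\xi_k\|^4\le CK^{-4}(n^{-2}+\varepsilon)\nu_kM^4$. Hence, by (1),
$$v^{-2}\sum_k\mathbb E\|\xi_k\|^4\le C\{K^{-1}+(\varepsilon K)^{-1}\}\to0.$$
By Lyapunov's theorem and Lemma 1, every subsequence has a further subsequence along which $\theta\to\theta_*$ and $v^{-1/2}(\hat\theta_{SOS}-\theta)$ converges in law to $\mathcal N(0,V)$ with $V\preceq\Sigma_{\theta_*}$. Anderson's lemma gives $\mathbb E\psi(\mathcal N(0,V))\le\mathbb E\psi(\mathcal N(0,\Sigma_{\theta_*}))$, and (b) follows. ∎

### A.2. Proof of Theorem 2

Write $r=\sqrt v$, $P_h=P_{\theta_0+rh}$, $s=s_{\theta_0}$ and $I=I(\theta_0)$. Fix $\gamma>0$.

**Step 1: the Gaussian benchmark.** For a prior $(\omega_h)$ on a finite set $\mathcal H\subset\mathbb R^d$ containing $0$, put
$$\Phi\big((\lambda_h)_h\big)=\inf_{u\in\mathbb R^d}\sum_h\omega_h\lambda_h\psi(u-h),\qquad \Psi(J)=\mathbb E\,\Phi\big((e^{h^\top\xi-h^\top Jh/2})_h\big),$$
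where $\xi\sim\mathcal N(0,J)$. The function $\Phi$ is nonnegative and Lipschitz on the nonnegative orthant. The function $\Psi$ is continuous, and $\Psi(I)$ is the Bayes risk in the experiment $\mathcal N(h,I^{-1})$.

Choose the prior so that $\Psi(I)\ge\mathbb E\psi(\mathcal N(0,I^{-1}))-\gamma$. To do so, apply Anderson's lemma to a Gaussian prior of large variance, and then discretize that prior.

In any experiment indexed by $\mathcal H$, the Bayes risk is at least the expectation, under $h=0$, of $\Phi$ at the likelihood ratios. Hence, by the portmanteau theorem,
$$\liminf(\text{Bayes risk})\ge\Psi(J) \tag{4}$$
whenever these ratios converge jointly in law to $(e^{h^\top\xi-h^\top Jh/2})_h$.

By passing to subsequences, we may assume that $n\varepsilon\le1$ throughout or that $n\varepsilon>1$ throughout. In the first case, use random storage. The number of surviving records is $v^{-1}(1+o_P(1))$ and is independent of their values. Local asymptotic normality then gives (4) with $J=I$, as required.

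Assume from now on that $n\varepsilon>1$. Then $r^2=\varepsilon/\{(1-\varepsilon)K\}$, and $\varepsilon K\to\infty$ gives $1/K=o(r)$ and $r=o(\varepsilon)$. Fix small $\eta,\delta>0$.

**Step 2: the main workers.** Under $P_0$, represent $Y$ as its conditional quantile function evaluated at a uniform variable $U$ independent of $X$. Choose a finite product partition of the $(X,U)$ space, with cells $(j,l)$ of probability $\pi_{jl}>0$, such that the cell average $s^\circ$ of $s$ satisfies $\mathbb E\|s-s^\circ\|^2\le\delta^2$.

Let $s_{jl}$ be the value of $s^\circ$ on cell $(j,l)$, and let $\mu_{jl}$ be the law of $(X,Y)$ given that cell. The covariate marginal of $\mu_{jl}$ depends only on $j$. Since $\mathbb E[s|X]=0$, we have $\sum_l\pi_{jl}s_{jl}=0$. We can therefore choose integers
$$K_{jl}(h)=K\pi_{jl}(1-\eta+rh^\top s_{jl})+O(1)$$
with $\sum_lK_{jl}(h)$ independent of $h$. They define a design with groups $j$, types $\mu_{jl}$ and states $h$.

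The measure $W_h=K^{-1}\sum_{j,l}K_{jl}(h)\mu_{jl}$ satisfies, uniformly in $z$,
$$\frac{dW_h}{dP_0}=1-\eta+rh^\top\tilde s+O(1/K),\qquad \tilde s=\mathbb E[s^\circ|X,Y].$$
The function $\tilde s$ is bounded, and $P_0\|s-\tilde s\|^2\le\delta^2$.

**Step 3: concealing the remainder.** Let $e_h$ be the density of $(P_h-P_0)-(W_h-W_0)$ with respect to $P_0$. Its conditional mean given $X$ is zero. By Assumption 3, there is a sequence $\alpha\to0$ such that $\mathcal G=\{M\le\alpha\sqrt{\varepsilon K}\}$ satisfies $\sup_\theta P_\theta(\mathcal G^c)=o(1/N)$. Put
$$e_h'=e_h1_{\mathcal G}-\mathbb E_{P_0}[e_h1_{\mathcal G}\,|X].$$

On $\mathcal G$ we have $|\log(dP_h/dP_0)|\le r\|h\|M=o(\varepsilon)$. By dominated convergence, $r^{-1}e_h1_{\mathcal G}\to h^\top(s-\tilde s)$ in $L^2(P_0)$. Also $|e_h|\le dP_h/dP_0+2$ eventually, and $P_0|e_h-e_h'|\le2P_0(|e_h|;\mathcal G^c)$. Consequently
$$\sup|e_h'|=o(\varepsilon),\qquad P_0(e_h')^2\le r^2\{\|h\|^2\delta^2+o(1)\},\qquad P_0|e_h-e_h'|=o(1/N). \tag{5}$$

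For each $h\in\mathcal H$, apply Lemma 4 with $R=\eta P_0/|\mathcal H|$ and $D=e_h'P_0$, using a new set of workers. Call this design switch $h$, with measures $G_h^0$ and $G_h^1$. Since $Kr^2/\varepsilon\le2$, its two states satisfy
$$\limsup H^2\le32\,|\mathcal H|\,\|h\|^2\delta^2/\eta. \tag{6}$$

The measure $F=P_0-W_0-\sum_hG_h^0$ is at least $\{\eta/2-O(1/K)\}P_0$, so it is eventually positive. Exactly $K|F|$ workers remain, and we give each of them the law $F/|F|$.

Under hypothesis $h$, put the main workers in state $h$, turn switch $h$ on, and leave the other switches off. The local laws then average to
$$P_h'=P_0+W_h-W_0+e_h'P_0.$$
This law has covariate marginal $Q$, and by (5) it is within $o(1/N)$ of $P_h$ in total variation.

A maximal coupling of the conditional laws gives a Markov kernel that carries $P_h'$ to $P_h$, keeps $x$, and changes $y$ with $P_h'$-probability $o(1/N)$. Apply this kernel to every local law. The result is an exact allocation of $P_h$, whose covariate marginals do not depend on $h$. The expected number of changed records is $o(1)$, so we may ignore the kernel when computing risks.

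**Step 4: the limit experiment.** By Lemma 3, it suffices to consider estimators based on the survivor counts. Replace the law of all switch counts by their law when every switch is off. By (6), this changes the Bayes risk asymptotically by at most
$$\sup\psi\cdot\max_h\{32\,|\mathcal H|\,\|h\|^2\delta^2/\eta\}^{1/2}. \tag{7}$$

Only the independent counts $\mathrm{Bin}(K_{jl}(h),1-\varepsilon)$ now carry information about $h$. For every $h$, their variances are asymptotic to $(1-\eta)K\pi_{jl}\varepsilon(1-\varepsilon)$, which tends to infinity. Passing from $0$ to $h$ shifts the standardized count by
$$\frac{(1-\varepsilon)K\pi_{jl}\,rh^\top s_{jl}+O(1)}{\{(1-\eta)K\pi_{jl}\varepsilon(1-\varepsilon)\}^{1/2}}\ \longrightarrow\ \Big(\frac{\pi_{jl}}{1-\eta}\Big)^{1/2}h^\top s_{jl}.$$
The de Moivre–Laplace local limit theorem therefore gives (4) with
$$J=(1-\eta)^{-1}\sum_{j,l}\pi_{jl}s_{jl}s_{jl}^\top.$$

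Here $\|(1-\eta)J-I\|\le\delta^2$. Choose first $\eta$ and then $\delta$ so small that $\Psi(J)\ge\Psi(I)-\gamma$ and (7) is at most $\gamma$. For $u\ge\max_h\|h\|$, the lower limit of the minimax risk is then at least $\mathbb E\psi(\mathcal N(0,I^{-1}))-3\gamma$. ∎

### A.3. Proof of Theorem 3

**Upper bound.** Put $N_*=\min(N,K/\varepsilon)$, so that $v\le2/N_*$. Suppose first that $N_*\bar P\Delta^2\ge\mathcal I(b)/2$. Under $P_\pm$, the statistic $\mathbb P_a\Delta$ has mean $\pm\bar P\Delta^2$ and variance at most $2v\bar P\Delta^2$. By Chebyshev's inequality, its sign is a test with total error at most $8/(N_*\bar P\Delta^2)\le16/\mathcal I(b)$.

Otherwise, after exchanging the hypotheses if necessary, $f=\Delta1\{\Delta>b\}$ and $A=\bar Pf^2$ satisfy $NA\ge\mathcal I(b)/4$. Note that $P_\pm f=\bar Pf\pm A$ and $P_+f\le2A/b$. Let
$$T^0=\frac1N\sum_{k,i}f(Z_{ki}),\qquad T=\frac1N\sum_{k,i}a_kf(Z_{ki})\le T^0,$$
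and decide for $P_+$ when $T>\bar Pf$.

Under $P_-$ we have $\operatorname{Var}T^0\le A/N$, so the error is at most $1/(NA)$. Under $P_+$ we have $\operatorname{Var}T^0\le2A/N$ and $\mathbb E(T^0-T)=\varepsilon P_+f$. The error is then at most
$$\mathbb P(T^0\le\bar Pf+A/2)+\mathbb P(T^0-T\ge A/2)\le\frac8{NA}+\frac{4\varepsilon}b.$$
Adding the two errors gives the upper bound.

**Lower bound.** Let $S$ be the expression in braces. We may assume $S\le1/144$. It suffices to construct random allocations of $P_-$ and $P_+$, with the same covariate marginals, whose observations satisfy $H^2\le128S$. If $n\varepsilon\le1$, random storage gives $H^2\le2N\bar P\Delta^2=2\mathcal I(b)$.

Let $n\varepsilon>1$. For each $x$, compare the conditional means under $\bar P$ of the positive and negative parts of $\Delta1\{|\Delta|\le b\}$. Scale down the part with the larger mean until the two agree, and call the resulting function $\Delta'$.

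The removed part is bounded by $b$. Since $\mathbb E_{\bar P}[\Delta|X]=0$, its absolute integral is at most $\bar P(|\Delta|;|\Delta|>b)$. Thus
$$\mathbb E_{\bar P}[\Delta'|X]=0,\qquad|\Delta'|\le|\Delta|1\{|\Delta|\le b\},\qquad\bar P(\Delta-\Delta')^2\le2\bar P(\Delta^2;|\Delta|>b).$$

Take $R=\min(P_-,P_+)=(1-|\Delta|)\bar P$ and $D=2\Delta'\bar P$. From $S\le1/144$ we get $b\le1/288$, $K\ge288$ and $|R|\ge1/2$. Lemma 4 applies with $\beta=4b$ and $\int e^2dR\le8\bar P(\Delta^2;|\Delta|\le b)$. Turn the switch off under $P_-$ and on under $P_+$. By Lemmas 3 and 4, its workers contribute at most
$$128\Big\{\frac b\varepsilon+\frac K\varepsilon\bar P(\Delta^2;|\Delta|\le b)+\frac1{\varepsilon K}\Big\}$$
to $H^2$.

The measures $F_-=P_--G^0$ and $F_+=P_+-G^1$ are nonnegative. They have the same covariate marginal and the same mass $\varphi\ge1/2$. Give the remaining $\varphi K$ workers the law $F_\pm/\varphi$. This produces exact allocations of $P_\pm$.

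We have $F_++F_-\ge\bar P$ and $F_+-F_-=2(\Delta-\Delta')\bar P$. So the $\varphi N$ remaining records contribute at most
$$4N\bar P(\Delta-\Delta')^2\le8N\bar P(\Delta^2;|\Delta|>b)$$
to $H^2$. The two contributions sum to at most $128S$. ∎

### A.4. Proof of Theorem 4

**Lower bound.** There is a constant $A_0$ such that
$$\sup_\theta P_\theta\big((1+|Y|)^2;\ 1+|Y|>A_0t\big)\le C/\Lambda. \tag{8}$$
For the logistic model, take $A_0=2$. In the other two models, a large $A_0$ makes the probability of the event at most $C\Lambda^{-2}$, and (8) follows from the Cauchy–Schwarz inequality. In the Gaussian case this is the usual tail bound. In the Poisson case the conditional means are at most a constant $\bar\lambda$, and we use $\mathbb P(Y\ge y)\le(e\bar\lambda/y)^y$ together with $t\log t\ge(1-1/e)\log\Lambda$.

Let $\rho_0=\min\{\sqrt{\varepsilon/K},\varepsilon/t\}$. For a small constant $c_0$, take two points of $\Theta$ at distance $h=c_0\max(N^{-1/2},\rho_0)$, and let $P_\pm$ be their laws. Since $|\Delta|\le|\log(dP_+/dP_-)|$, we have $|\Delta|\le C_1h(1+|y|)$. Put $b=\varepsilon/2000$.

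If $h=c_0N^{-1/2}$, then $\mathcal I(b)\le N\bar P\Delta^2\le Cc_0^2$. If $h=c_0\rho_0$, the first term of $\mathcal I(b)$ is at most $CKh^2/\varepsilon\le Cc_0^2$. Moreover, for small $c_0$, the inequality $|\Delta|>b$ forces
$$1+|y|>t/(2000C_1c_0)\ge A_0t.$$
By (8), the second term is then at most $CNh^2/\Lambda\le Cc_0^2$.

Choose $c_0$ so that $\mathcal I(b)\le1/2000$. Theorem 3 gives $\mathcal E\ge1-12\sqrt{3/2000}>1/2$. An estimator with radius below $h/2$ would give a test with total error at most $1/2$. Hence $\mathcal R\ge h/2\ge c\rho$.

**Upper bound.** Theorem 1(a) gives $\mathcal R\le C(N^{-1/2}+\sqrt{\varepsilon/K})$. Since $\sqrt{\varepsilon/K}\le\varepsilon$, this suffices whenever $t$ is bounded. It remains to prove $\mathcal R\le C\varepsilon/t$ in the Gaussian and Poisson models when $\Lambda$ exceeds a large constant.

The ratio $\mathbb E[\phi_\tau^2|X]/\mathbb E[\phi_\tau|X]^2$ equals $e^{\tau^2}$ in the Gaussian model. In the Poisson model with conditional mean $\lambda$, it equals
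$$\sum_{i=0}^\tau\binom\tau i^2\frac{i!}{\lambda^i}\le\Big(1+\frac\tau\lambda\Big)^\tau.$$
Since $x^\top\theta$ is bounded and $Q(B_j)>0$, the choice $\tau=\lfloor t/2\rfloor$ gives
$$\sup_{\theta,j}\frac{P_\theta f_j^2}{(P_\theta f_j)^2}\le\Lambda^{1/2+o(1)}\qquad\text{as }\Lambda\to\infty.$$

Let $T_j^0$ be the value of $T_j$ without failures. For large $\Lambda$, Chebyshev's inequality gives $\max_j|T_j^0/P_\theta f_j-1|\le\varepsilon$ with probability at least $7/8$. Markov's inequality gives $\sum_j(T_j^0-T_j)/P_\theta f_j\le8d\varepsilon$ with probability at least $7/8$.

On both events, $|T_j/P_\theta f_j-1|\le9d\varepsilon\le9/16$. Since $P_\theta f_j=e^{\tau\zeta_j(\theta)}$, it follows that
$$|\tau^{-1}\log T_j-\zeta_j(\theta)|\le C\varepsilon/\tau\qquad\text{for all }j.$$

The gradient of $\zeta_j$ is a weighted mean of points of $B_j$, so it lies within $\sigma_0/(2\sqrt d)$ of $x_j$. Therefore $\|\zeta(\theta)-\zeta(\theta')\|\ge\sigma_0\|\theta-\theta'\|/2$ for every $\tau$. Hence $\|\hat\theta_{TM}-\theta\|\le C\varepsilon/t$ with probability at least $3/4$. ∎

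### A.5. Proof of Corollary 1

In $L$ rounds, all uploads of a worker are lost with probability $\pi^L$. Such a worker has no influence on the output.

Any $L$-round protocol can thus be simulated from the observation of Section 2.1 with $\varepsilon=\min\{\pi^L,1/(16d)\}$. First discard survivors at random to raise the failure probability to $\pi^L$. Then draw the loss pattern of each remaining worker conditionally on at least one success.

If $\pi^L\min(n,K)\to\infty$ along a subsequence, then $\varepsilon K\to\infty$ and $n\varepsilon\to\infty$. Theorem 4 gives $\sqrt N\,\mathcal R\ge c\sqrt{n\varepsilon}\to\infty$. So $\pi^L\min(n,K)$ must stay bounded, which is the lower bound.

For sufficiency, resend the first message of Algorithm 1 in every round, so that $\varepsilon=\pi^L\le1/\{10\min(n,K)\}$. If $n\le K$, then $v\le2/N$ and Theorem 1(a) applies. If $n>K$, every worker is heard with probability at least $9/10$, and on that event Theorem 1(a) applies with $\varepsilon=0$. ∎

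## Appendix B. Proof of the auxiliary lemmas

### B.1. Proof of Lemma 1

The mean follows from (1). If $\bar f_k$ is the local mean of $f$, then
$$\operatorname{Cov}(a_k\bar f_k)=(1-\varepsilon)n^{-1}\operatorname{Cov}_{\nu_k}(f)+\varepsilon(1-\varepsilon)(\nu_kf)(\nu_kf)^\top.$$
Summing over the independent workers gives the identity. The two averages over $k$ are positive semidefinite and sum to $Pff^\top$, which gives the inequality. ∎

### B.2. Proof of Lemma 2

Let $g_1,g_2,\dots$ be the indicators of a countable algebra generating the Borel sets. Suppose that no initial segment satisfies (3). Then there are $\theta_m\ne\theta_m'$ with
$$|P_{\theta_m}g_j-P_{\theta_m'}g_j|\le\|\theta_m-\theta_m'\|/m\qquad(j\le m).$$
Along a subsequence, $\theta_m\to\theta$, $\theta_m'\to\theta'$, and the normalized differences converge to a unit vector $u$.

Then $P_\theta=P_{\theta'}$, so $\theta=\theta'$. The map $\theta\mapsto P_\theta g_j$ is continuously differentiable with gradient $P_\theta g_js_\theta$. Hence $P_\theta g_ju^\top s_\theta=0$ for every $j$. It follows that $u^\top s_\theta=0$ almost surely, which contradicts Assumption 1. ∎

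### B.3. Proof of Lemma 3

The first claim holds because the groups are fixed. The second holds because failures are independent of each other and of the assignment of types.

For the third, label each worker by its type if it survives and by "failed" otherwise. Within a group, the law of these labels is invariant under permutations. Given the counts, the labels are therefore uniform over the arrangements with those counts, whatever the state. Draw such an arrangement for each group, and then draw $n$ records from the type of each survivor. ∎

### B.4. Proof of Lemma 4

If $D=0$, use no workers. Otherwise, the positive and negative parts $D^\pm$ have the same covariate marginal. So there is a measure $\Gamma$ on triples $(x,y^+,y^-)$ whose $(x,y^\pm)$ marginals are $D^\pm$. Put
$$w=|e(x,y^+)|+|e(x,y^-)|.$$
Then $0<w\le2\beta$ holds $\Gamma$-almost everywhere, and $\int w\,d\Gamma=\int e^2dR$.

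**Cutting into pieces.** Write $\Gamma=\Gamma_1+\dots+\Gamma_q$ in decreasing order of $w$, splitting ties proportionally. The first $q-1$ pieces have mass $1/K$, and the last has mass in $(0,1/K]$. Let $w_i$ be the essential supremum of $w$ under $\Gamma_i$. By the ordering, $w_1\le2\beta$ and $w_{i+1}\le K\int w\,d\Gamma_i$.

Set $u_i=w_i$ for $i<q$, and $u_q=\max\{w_q,2/(K|R|)\}$. Then $0<u_i\le1/8$ and
$$\sum_iu_i\le2\beta+K\int e^2dR+\frac2{K|R|}. \tag{9}$$
The integers $m_i=\lceil1/(8u_i)\rceil$ satisfy $m_i\le1/(4u_i)$.

**The design.** Let $\Gamma_i^\pm$ be the $(x,y^\pm)$ marginals of $\Gamma_i$. Group $i$ has $2m_i-1$ workers and the two types
$$\mu_i^\pm=K\Gamma_i^\pm+(1-K|\Gamma_i|)\,R/|R|.$$
These are probability laws with a common covariate marginal, and the second term vanishes for $i<q$. In the off state, $m_i$ workers have type $\mu_i^-$ and $m_i-1$ have type $\mu_i^+$. In the on state, these numbers are exchanged. Hence
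$$G^1-G^0=K^{-1}\sum_i(\mu_i^+-\mu_i^-)=D.$$

**Domination.** We have $\sum_im_i\Gamma_i\le\Gamma/(4w)$ and $w\ge|e(x,y^\pm)|$. Taking marginals gives
$$\sum_im_i\Gamma_i^\pm\le\frac{D^\pm}{4|e|}=\frac14\,1\{\pm e>0\}\,R.$$
So the first terms of the types contribute at most $R/4$ to $G^0$ or $G^1$. The second terms contribute at most $2m_qR/(K|R|)\le R/4$. Thus $G^0\le R/2$ and $G^1\le R/2$.

**The counts.** At the point $j$, the likelihood ratio of $\mathrm{Bin}(m-1,1-\varepsilon)$ to $\mathrm{Bin}(m,1-\varepsilon)$ is $(m-j)/(m\varepsilon)$. Their $\chi^2$ divergence is therefore $(1-\varepsilon)/(m\varepsilon)$. Each of the two types of group $i$ thus contributes at most $8u_i/\varepsilon$ to $H^2$. The counts are independent, so (9) completes the proof. ∎
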